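\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}

\title{Strong Convexity and Interior Point Complexity\\ in Multistage Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multistage stochastic linear programs with complete, sufficiently expensive recourse, bounded states and stagewise independent right-hand sides with Lipschitz, compactly supported densities. If the expected recourse functions are strongly convex near the optimal states, an interior point method with a new barrier solves a sampled tree with $N$ branches per node to accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ Newton steps. This holds with high probability for all $\varepsilon\ge C\log^2N/N$, with constants that depend on the model but not on $N$. On a three-stage problem satisfying the same assumptions, every method confined to a two-sided wide neighborhood of the probability-weighted logarithmic central path needs $\Omega(\varepsilon^{-1/2})$ steps.
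\end{abstract}

\section{Introduction}\label{SecIntro}

When the right-hand side of a stochastic linear program has a density, integration turns the kinks of the recourse function into curvature. Schultz \cite{Schultz} gave verifiable conditions for the expected recourse function to be strongly convex. Claus, Schultz and Sp\"urkel \cite{CSS} carried them over to deviation risk measures and derived stability of the solution sets; see also \cite{CS}. The program that is solved in practice, however, is a sampled one, and it is piecewise linear again. We ask whether the curvature of the underlying model makes this linear program easier to solve.

Interior point methods are a natural test. A Newton step on a scenario tree has a cost proportional to the size of the tree, and very large trees are solved in few steps \cite{GG}. Yet for $K$ stages and $N$ branches per node the standard bound on the number of steps is proportional to $N^{(K-1)/2}$, and the bounds for barrier decomposition \cite{Zhao,CM} also grow with the tree. For two stages, Mehrotra and \"Ozevin \cite{MO} bound the number of first-stage iterations independently of $N$, under a probabilistic self-concordance hypothesis. Algorithms of other kinds work for arbitrary scenarios and any accuracy. The method of \cite{DLY} runs in nearly linear time by making its many steps cheap, and the nested search of \cite{CEPVW} has polylogarithmic parallel running time, with an exponent that grows with the depth of the tree.

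We show that strong convexity gives a bound of $C\log^2(1/\varepsilon)$ Newton steps for accuracy $\varepsilon$, for any fixed number of stages. The assumptions are complete and sufficiently expensive recourse, bounded states, independent right-hand sides with Lipschitz densities of compact support, and strong convexity near the optimal states. Neither uniqueness of solutions nor strict complementarity is needed. The constant depends on the model, including $K$, but not on $N$. The bound holds with high probability down to $\varepsilon=C\log^2N/N$, far below the usual sampling error $N^{-1/2}$ of the optimal value. It is obtained with a new barrier. We also show that the probability-weighted logarithmic barrier cannot attain it: with three stages, any trajectory in a two-sided wide neighborhood of its central path may need $\Omega(\varepsilon^{-1/2})$ segments.

Section \ref{SecPrelim} describes the model and the method. Section \ref{SecMain} proves the upper and the lower bound. Section \ref{SecConclusion} gives verifiable conditions for the strong convexity assumption, which cover the expected excess model of \cite{CSS}.

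\section{Preliminaries}\label{SecPrelim}

Throughout, $|\cdot|$ is the Euclidean norm, and scalar functions and products act on vectors componentwise. The letter $C$ denotes positive constants that depend only on the model and may change from line to line.

\subsection{Multistage Stochastic Programs with Linear Recourse}

There are $K\ge2$ stages. In stage $k$ a decision $y\in Y_k:=\{y\ge0\mid A_ky=b_k\}$ is taken. It produces the \emph{state} $x=T_ky\in\R^s$, and the next stage faces the right-hand side $z_{k+1}-x$ with a random vector $z_{k+1}$. The value functions and expected recourse functions are
\begin{equation}\label{DP}
V_k(t):=\min\{q_k^\top y+Q_k(T_ky)\mid y\in Y_k,\ W_ky=t\},\qquad Q_k(x):=\mathbb{E}\,V_{k+1}(z_{k+1}-x).
\end{equation}
The first stage has no constraint $W_1y=t$, and the last has no $T_K$ or $Q_K$. Terms involving these objects are omitted. Let $M_k$ be the matrix formed by the rows of $A_k$ followed by those of $W_k$. We drop stage indices when they are clear.

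Let $\Xi_k$ be the set of \emph{optimal states} of stage $k$. It consists of all $T_ky_k$ for which there are points $z_j$ in the supports of the random vectors and decisions $y_1,\dots,y_k$ such that $y_1$ is optimal in the first stage and each further $y_j$ is optimal in \eqref{DP} for $t=z_j-T_{j-1}y_{j-1}$. We use the following assumptions.
\begin{itemize}
\item[A1] Each $A_k$ has full row rank, $Y_k$ contains a vector $y_k^0>0$, and $W_kY_k=\R^s$ for $k\ge2$. (Complete recourse)
\item[A2] For each $k$ there is $\zeta_k^0$ with $v_k^0:=q_k-M_k^\top\zeta_k^0>0$. (Strengthened sufficiently expensive recourse)
\item[A3] The sets $X_k:=T_kY_k$ are bounded. (Bounded states)
\item[A4] The vectors $z_2,\dots,z_K$ are independent and have Lipschitz continuous densities $\theta_k$ with compact support.
\item[A5] For $k<K$, the function $Q_k$ is strongly convex on a neighborhood of each point of $\Xi_k$.
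\end{itemize}
As in \cite{CSS}, strong convexity refers to the transformed variable $x$, so $T_k$ may have a kernel.

By A1, $W_k$ maps the recession cone of $Y_k$ onto $\R^s$, and by A3, $T_k$ vanishes on this cone. So for $k\ge2$ and every $a\in\R^s$ there is a vector $d(a)$ with
\begin{equation}\label{lift}
d(a)\ge0,\quad Ad(a)=0,\quad Wd(a)=a,\quad Td(a)=0,\quad |d(a)|\le C|a|.
\end{equation}
Hence $M_k$ has full row rank. Moreover, the convex functions $V_k$ and $Q_k$ are finite and Lipschitz continuous, with constants that do not depend on the densities. By A4, $Q_k$ is twice continuously differentiable and
\begin{equation}\label{HessQ}
\nabla^2Q_k(x)=-\int\nabla V_{k+1}(t)\,\nabla\theta_{k+1}(t+x)^\top\,\mathrm{d}t .
\end{equation}
By A2 and A3, optimal decisions stay bounded for bounded $t$, so $\Xi_k$ is compact. Thus A5 says that $\nabla^2Q_k$ is positive definite on $\Xi_k$.

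The sampled problem lives on a tree with its root in stage $1$. Every node $\nu$ before stage $K$ has a set $\nu^+$ of $N\ge2$ children. A node $\nu$ of stage $k$ has probability $p_\nu=N^{1-k}$ and, if $k\ge2$, a parent $\nu^-$ and a label $z_\nu$. Given the labels of all later stages, the labels of $N$ siblings in stage $k$ are independent with density $\theta_k$. This allows both a fresh sample at each node and one common sample per stage. The linear program to be solved is
\begin{equation}\label{LP}
\min\Big\{\sum_\nu p_\nu q^\top y_\nu\ \Big|\ Ay_\nu=b,\ \ Wy_\nu=z_\nu-Ty_{\nu^-},\ \ y_\nu\ge0\Big\}.
\end{equation}
With multipliers $\zeta_\nu=(\lambda_\nu,\pi_\nu)$ scaled by $p_\nu$, its dual slacks are
\begin{equation}\label{dual}
v_\nu=q-M^\top\zeta_\nu-T^\top\bar\pi_\nu,\qquad \bar\pi_\nu:=\frac1N\sum_{i\in\nu^+}\pi_i ,
\end{equation}
and the duality gap is $\sum_\nu p_\nu y_\nu^\top v_\nu$. Let $\cP$ and $\cD$ be the affine spaces of all $y$ and $v$ that satisfy the equations in \eqref{LP} and \eqref{dual}. They are parallel to subspaces $\cL$ and $\cL^\perp$, which are orthogonal complements for the inner product with weights $p_\nu$.

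\subsection{Path Following}

The probability-weighted logarithmic barrier leads to the equations $y_jv_j=\mu$. We replace this hyperbola by another curve. For $0<\mu\le1/e$ put
\[
\ell:=\log(1/\mu),\qquad f(\omega):=\mu\big(e^{\omega}+\ell e^{\omega/\ell}\big),
\]
and consider the system
\begin{equation}\label{path}
y=f(\omega)\in\cP,\qquad v=f(-\omega)\in\cD
\end{equation}
for a vector $\omega$. Since $f'(\omega)=\mu(e^\omega+e^{\omega/\ell})$, we have
\begin{equation}\label{fprops}
0<f''\le f'\le f\le\ell f',\qquad \frac{f'(\omega)}{f'(-\omega)}=e^{(1+1/\ell)\omega},\qquad f'(\omega)f'(-\omega)\ge4\mu^2 .
\end{equation}
For $\omega\le0$ we also have $f(\omega)\le2\mu\ell$ and $f'(\omega)\le2\mu$.

Define $\beta$ on $(0,\infty)$ by $\beta'(f(\omega))=-f(-\omega)$. It is strictly convex, with $\beta'\to-\infty$ at $0$ and $\beta'\to0$ at $\infty$. System \eqref{path} is the optimality condition for minimizing $\sum_\nu p_\nu(q^\top y_\nu+\sum_j\beta(y_{\nu j}))$ over $\cP$. This problem has a positive feasible point by A1 and \eqref{lift}, and it is coercive by A2 and A3. Hence \eqref{path} has exactly one solution.

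A \emph{Newton step} replaces $\omega$ by $\omega+\Delta$, where
\begin{equation}\label{Newton}
\hat y:=f(\omega)+f'(\omega)\Delta\in\cP,\qquad \hat v:=f(-\omega)-f'(-\omega)\Delta\in\cD .
\end{equation}
This is the usual primal-dual linear system with the diagonal scaling
\[
D:=\operatorname{diag}\big(f'(\omega)/f'(-\omega)\big).
\]
It has a unique solution, which is found by one backward and one forward sweep through the tree. In particular, the solution of \eqref{path} depends smoothly on $\mu$ and on the labels. If $\|\Delta\|_\infty<1$, then $f'\le f$ shows that $(\hat y,\hat v)$ is a strictly feasible primal-dual pair.

\medskip\noindent
\textbf{The method.} Fix $\mu_0=e^{-\ell_0}$ and an integer $J\ge1$. Let target $j$ be the system \eqref{path} with parameter $\mu_j=e^{-\ell_j}$ and labels $\sigma_jz_\nu$, where
\[
\sigma_j=1+j/J,\ \ \ell_j=\ell_0\quad(-J\le j\le0),\qquad\quad \sigma_j=1,\ \ \ell_j^2=\ell_0^2+j/J\quad(j\ge0).
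\]
In target $-J$ all labels vanish, and its solution is obtained by copying the solution for the deterministic problem with one node per stage. Start from a point $\omega^{-J}$ within $1/J$ of it in the maximum norm. Finding this point is a task that involves neither $N$ nor $\varepsilon$. For $j>-J$, obtain $\omega^j$ from $\omega^{j-1}$ by one Newton step for target $j$.

\medskip
Newton steps in a logarithmic parameter are taken from \cite{Permenter}, where the curve is the hyperbola. Barriers whose degree is logarithmic in the problem size occur in \cite{PRT}, where they change the search direction but not the path. Seeking discretization-independent bounds in the maximum norm is familiar from optimal control \cite{UU}.

\section{Bounds on the Number of Newton Steps}\label{SecMain}

We shall use the following theorem of Stewart \cite{Stewart} and Todd \cite{Todd}. Its relevance to interior point methods is well known from \cite{VY}. Here it is applied only to the matrices of a single stage, so that its constant does not depend on the tree.

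\begin{thm}\label{ST}
If $M$ has full row rank, then $\|(MDM^\top)^{-1}MD\|$ is bounded as $D$ ranges over all positive diagonal matrices.
\end{thm}

Fix a closed ball $\cB$ that contains all $\sigma z-x$ with $\sigma\in[0,1]$, $z\in\operatorname{supp}\theta_k$, $x\in X_{k-1}$ and $k\ge2$. System \eqref{path} can also be posed on the subtree with root $\nu$, with a prescribed right-hand side $Wy_\nu=t$. We write $\pi_\nu(t)$ for the resulting multiplier at $\nu$. The solution on the whole tree restricts to the solution on each subtree, with $t=z_\nu-Ty_{\nu^-}$.

\begin{lem}\label{apriori}
Assume A1--A4. There is $\bar\mu\in(0,1/e]$ such that the following holds for $\mu\le\bar\mu$, also if the labels are multiplied by some $\sigma\in[0,1]$. The solution of \eqref{path}, on the whole tree or on a subtree with $t\in\cB$, satisfies at every node
\[
|y_\nu|+|v_\nu|+|\pi_\nu|\le C,\qquad y_\nu^\top v_\nu\le C\mu\ell,\qquad \|\omega_\nu\|_\infty\le\ell+C .
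\]
\end{lem}

\begin{proof}
Multiplying \eqref{dual} by $d(a)$ gives $\pi_\nu^\top a\le q^\top d(a)\le C|a|$ for all $a$. So all $\pi_\nu$ and $\bar\pi_\nu$ are bounded.

Fix a node and omit its index. Since $Wy\in\cB$, the vector $\bar y:=y^0+d(Wy-Wy^0)\ge y^0$ is bounded, lies in $Y$ and satisfies $M\bar y=My$. At the root take $\bar y=y^0$. By \eqref{dual} and A3,
\[
(v-v^0)^\top(y-\bar y)=-\bar\pi^\top T(y-\bar y)\ge-C .
\]
As $\min\{y_j,v_j\}\le2\mu\ell$ for every $j$, it follows that
\[
v^\top y^0+(v^0)^\top y\le C+y^\top v,\qquad y^\top v\le2\mu\ell\,(\|y\|_1+\|v\|_1).
\]
For small $\mu$ this bounds $y$ and $v$, and then $y^\top v$. Finally, $\mu e^{|\omega_j|}\le\max\{y_j,v_j\}\le C$.
\end{proof}

\subsection{The upper bound under strong convexity}

For any $\omega$, define symmetric $s\times s$ matrices backwards from the leaves by
\begin{equation}\label{Schur}
H_\nu:=\frac1N\sum_{i\in\nu^+}S_i,\qquad a^\top S_\nu a:=\min\big\{d^\top D_\nu^{-1}d+(Td)^\top H_\nu Td\ \big|\ Ad=0,\ Wd=a\big\}.
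\end{equation}
We record three properties.

First, $S_\nu$ and $H_\nu$ are monotone and homogeneous in $D^{-1}$. If every entry of $D$ changes by a factor of at most $e^r$, then so do these matrices in the semidefinite order.

Second, if $\|\omega\|_\infty\le\ell+C$, the diagonal entries of $D$ lie in $[\mu/C,C/\mu]$ by \eqref{fprops}. The test vector $d(a)$ and the inequality $|a|\le\|W\||d|$ then give
\begin{equation}\label{crude}
C^{-1}\mu I\preceq S_\nu\preceq C\mu^{-1}I .
\end{equation}

Third, differentiate the system \eqref{path} on the subtree of $\nu$ with respect to $t$ in direction $a$. This gives $\dot y+D\dot v=0$, which is the optimality condition of the nested minimization \eqref{Schur}. Writing $S_\nu(t)$ for $S_\nu$ at this solution, we obtain
\begin{equation}\label{deriv}
\nabla\pi_\nu(t)=S_\nu(t),\qquad a^\top S_\nu(t)a=\sum_{\nu',j}\frac{p_{\nu'}}{p_\nu}\,f'(\omega_{\nu'j})f'(-\omega_{\nu'j})\,\dot\omega_{\nu'j}^{\,2},
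\end{equation}
where $\nu'$ runs through the subtree. Thus $H_\nu$ is the Hessian of the sampled recourse function after smoothing by the barrier.

The first lemma says that if these Hessians are well conditioned, then the Newton system is well conditioned in the maximum norm, whatever the size of the tree.

\begin{lem}\label{key}
Assume A1--A3 and let $\kappa,C_0\ge1$. There is $\Lambda\ge1$, depending only on $\kappa$, $C_0$ and the model, with the following property. Suppose that $\|\omega\|_\infty\le\ell+C_0$ and that $\kappa^{-1}I\preceq H_\nu\preceq\kappa I$ at all nodes other than the leaves. If
\[
f'(\omega)\Delta+\xi\in\cL,\qquad -f'(-\omega)\Delta+\eta\in\cL^\perp,
\]
where $|\xi_j|\le f'(\omega_j)$ and $|\eta_j|\le f'(-\omega_j)$ for all $j$, then $\|\Delta\|_\infty\le\Lambda$.
\end{lem}

\begin{proof}
In this proof $C$ may depend on $\kappa$ and $C_0$.

\emph{Step 1: a single node.} Consider the system
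\begin{equation}\label{node}
D^{-1}d+T^\top HTd+e=M^\top\zeta,\qquad Md=g,\qquad \zeta=(\lambda,\pi).
\end{equation}
For $e=0$ and $g=(0,a)$ its solution has $\pi=Sa$. We claim that in general, with $\delta:=|e|+|g|$,
\begin{equation}\label{nodeest}
|Td|\le C\delta,\qquad |d_j|\le C\delta(1+D_{jj}),\qquad |\pi|\le C\delta(1+\|S\|).
\end{equation}
Without the term containing $H$, the solution is
\[
\zeta=(MDM^\top)^{-1}(g+MDe),\qquad d=D(M^\top\zeta-e).
\]
In that case Theorem \ref{ST} yields
\begin{equation}\label{pure}
|d_j|\le C(|g|+D_{jj}|e|),\qquad |\zeta-(MDM^\top)^{-1}g|\le C|e| .
\end{equation}
Apply \eqref{pure} to the matrix $\left(\begin{smallmatrix}M&0\\T&-I\end{smallmatrix}\right)$, the scaling $\operatorname{diag}(D,I)$ and the data $(e,0)$, $(g,0)$. The solution $(d^0,x^0)$ has $x^0=Td^0$ and $|x^0|\le C\delta$, and $d^0$ solves \eqref{node} with $I$ in place of $H$.

Put $x=Td$. Subtract the equations for $d$ and $d^0$ and multiply by $d-d^0\in\ker M$. This gives $(x-x^0)^\top(Hx-x^0)\le0$. Therefore
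\[
\kappa^{-1}|x|^2\le x^\top Hx\le(1+\kappa)|x||x^0|,
\]
which is the first estimate in \eqref{nodeest}. We can now regard $T^\top Hx$ as part of $e$, and \eqref{pure} gives the second.

For the third, let $(\lambda',\pi'):=(MDM^\top)^{-1}(0,a)$. Then $\pi'=S^0a$, where $S^0$ is defined as in \eqref{Schur} with $H=0$, so that $0\preceq S^0\preceq S$. Moreover $ADA^\top\lambda'=-ADW^\top\pi'$, and Theorem \ref{ST} for $A$ gives $|\lambda'|\le C|\pi'|$. Hence the last $s$ columns of $(MDM^\top)^{-1}$ form a matrix of norm at most $C\|S\|$. By symmetry so do the last $s$ rows, and \eqref{pure} completes the proof of \eqref{nodeest}.

\emph{Step 2: splitting the residual.} Put $\Delta y:=f'(\omega)\Delta+\xi$ and $\Delta v:=-f'(-\omega)\Delta+\eta$. Then $\Delta y+D\Delta v=\xi+D\eta$. The $j$-th component of the right-hand side is at most $2f'(\omega_j)=2D_{jj}f'(-\omega_j)$ in absolute value. This is at most $4\mu$ if $\omega_j\le0$, and at most $4\mu D_{jj}$ otherwise. We can thus write
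\[
\Delta y+D\Delta v=\xi'+D\eta',\qquad \|\xi'\|_\infty,\ \|\eta'\|_\infty\le4\mu .
\]

\emph{Step 3: the two sweeps.} Let $a_\nu:=W\Delta y_\nu=-T\Delta y_{\nu^-}$. Since $\Delta v\in\cL^\perp$, we have $\Delta v_\nu=-M^\top\Delta\zeta_\nu-T^\top\Delta\bar\pi_\nu$ for suitable multipliers. We show by backward induction that
\[
\Delta\pi_\nu=S_\nu a_\nu+r_\nu ,
\]
where $r_\nu$ is determined by $\xi'$ and $\eta'$ on the subtree of $\nu$. Suppose this holds for the children of $\nu$, and let $\bar r_\nu$ be the mean of their vectors $r_i$. At a leaf, put $\bar r_\nu=0$. Then $\Delta\bar\pi_\nu=-H_\nu T\Delta y_\nu+\bar r_\nu$. Hence $d=\Delta y_\nu-\xi'_\nu$ and $\zeta=\Delta\zeta_\nu$ solve \eqref{node} with
\[
e=T^\top(H_\nu T\xi'_\nu-\bar r_\nu)-\eta'_\nu,\qquad g=(0,a_\nu)-M\xi'_\nu .
\]
By linearity the representation holds at $\nu$. Applying \eqref{nodeest} with $a_\nu$ replaced by $0$ gives
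\[
|r_\nu|\le C(1+\|S_\nu\|)(\mu+|\bar r_\nu|).
\]
An individual $S_\nu$ may be large. On average over siblings, however,
\[
\frac1N\sum_{i\in\nu^+}\|S_i\|\le\operatorname{tr}H_\nu\le s\kappa .
\]
So $|\bar r_\nu|\le C(\mu+\max_{i\in\nu^+}|\bar r_i|)$, and since there are $K$ stages, $|\bar r_\nu|\le C\mu$ at all nodes.

In the forward direction, the first estimate in \eqref{nodeest} gives $|a_i|\le C(|a_\nu|+\mu)$ for $i\in\nu^+$. The root has no term $a_\nu$, so $|a_\nu|\le C\mu$ at all nodes. The second estimate in \eqref{nodeest} now yields $|\Delta y_j|\le C\mu(1+D_{jj})$ for every coordinate.

Finally, $\|\omega\|_\infty\le\ell+C_0$ implies $f'(\pm\omega_j)\ge\mu e^{-1-C_0}$. Thus
\[
\mu(1+D_{jj})\le C\big(f'(\omega_j)+D_{jj}f'(-\omega_j)\big)=2Cf'(\omega_j),
\]
and $|\Delta_j|\le(|\Delta y_j|+|\xi_j|)/f'(\omega_j)\le C$.
\end{proof}

The next lemma transfers strong convexity from the model to every node of the sampled tree, as long as $\mu$ is somewhat larger than $1/N$.

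\begin{lem}\label{sampled}
Assume A1--A5. There are $\mu_0\in(0,\bar\mu]$ and $\kappa\ge4$, depending only on the model, such that for each $\mu\in[1/N,\mu_0]$ the following holds with probability at least $1-N^Ce^{-N\mu/C}$. At the solution of \eqref{path}, $\kappa^{-1}I\preceq H_\nu\preceq\kappa I$ for all nodes other than the leaves.
\end{lem}

\begin{proof}
By A5 and compactness, there are $\varrho>0$ and $\kappa\ge4$ such that
\[
4\kappa^{-1}I\preceq\nabla^2Q_k\preceq\tfrac{\kappa}{4}I\quad\text{on }U_k:=\{x\in X_k\mid\operatorname{dist}(x,\Xi_k)\le\varrho\}.
\]

\emph{Step 1: approximate optimality.} Let $\tau>0$ be a tolerance, to be fixed in Step 2. Call a node \emph{good} if every node $\nu'$ of its subtree, of stage $k<K$, satisfies
\[
\sup_{x\in X_k}\Big|\frac1N\sum_{i\in\nu'^+}V_{k+1}(z_i-x)-Q_k(x)\Big|\le\tau .
\]
Whether a node is good depends only on the labels of later stages. By Hoeffding's inequality and a finite net in $X_k$, all nodes are good with probability at least $1-CN^Ke^{-N/C}$, where $C$ depends on $\tau$.

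Let $\nu$ be a good node of stage $k$. By backward induction, the optimal value of the linear program on its subtree differs from $V_k(t)$ by at most $K\tau$ for all $t$. Likewise, its sampled recourse function differs from $Q_k$ by at most $K\tau$ on $X_k$. By Lemma \ref{apriori} we can choose $\mu_0$ so small that for $\mu\le\mu_0$ and $t\in\cB$ the duality gap on the subtree is at most $\tau$. The dual objective is affine in the right-hand side, with slope $\pi_\nu$. With $\tau':=(2K+1)\tau$, weak duality therefore gives
\begin{align}
q^\top y_\nu+Q_k(Ty_\nu)&\le V_k(t)+\tau',\label{approx1}\\
V_k(t')&\ge V_k(t)+\pi_\nu(t)^\top(t'-t)-\tau'\qquad\text{for all }t'.\label{approx2}
\end{align}

\emph{Step 2: choice of $\tau$.} For small $\tau$ the following two statements hold.
\begin{itemize}
\item[(a)] If all nodes are good, then the solution of \eqref{path} has $Ty_\nu\in U_k$ at every node of stage $k<K$.
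\item[(b)] If $i$ is a good node of stage $k+1$, then $\|\mathbb{E}_zS_i(z-x)-\nabla^2Q_k(x)\|\le\kappa^{-1}$ for all $x\in X_k$, where $z$ has density $\theta_{k+1}$.
\end{itemize}
If (a) failed for a sequence $\tau\to0$, consider the labels and decisions on the way from the root to an offending node. They are bounded, so a subsequence converges. By \eqref{approx1} the limiting decisions are optimal. The limiting state then lies in $\Xi_k$, a contradiction.

For (b), use \eqref{deriv} and integrate by parts:
\[
\mathbb{E}_zS_i(z-x)=-\int\pi_i(t)\,\nabla\theta_{k+1}(t+x)^\top\,\mathrm{d}t .
\]
By \eqref{approx2}, $\pi_i(t)$ lies in the $\tau'$-subdifferential $\partial_{\tau'}V_{k+1}(t)$. So does $\nabla V_{k+1}(t)$ when it exists. In view of \eqref{HessQ}, the norm in (b) is at most
\[
\|\nabla\theta_{k+1}\|_\infty\int_{\cB}\operatorname{diam}\partial_{\tau'}V_{k+1}(t)\,\mathrm{d}t .
\]
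The integrand is bounded and tends to $0$ almost everywhere as $\tau\to0$. This proves (b).

\emph{Step 3: concentration.} Fix a node $\nu$ of stage $k<K$. Condition on the labels of the stages after $k+1$, and suppose that the children of $\nu$ are good. For $x\in U_k$ and $|a|=1$, the variables
\[
a^\top S_i(z_i-x)a,\qquad i\in\nu^+,
\]
are independent. They lie in $[0,C/\mu]$ by \eqref{crude}, and their means lie in $[3/\kappa,\kappa/2]$ by (b). By the multiplicative Chernoff bounds, their average lies in $[2/\kappa,3\kappa/4]$ except with probability $2e^{-N\mu/C}$.

It remains to make this uniform in $(x,a)$. For $t\in\cB$ and a unit direction, \eqref{deriv}, \eqref{fprops} and \eqref{crude} give
\[
4\mu^2N^{-K}\|\dot\omega\|_\infty^2\le C/\mu .
\]
As $\mu\ge1/N$, the maps $t\mapsto\log D_{jj}$ are Lipschitz on $\cB$ with constant $N^C$. By the first property of \eqref{Schur} and by \eqref{crude}, the variables above are then Lipschitz in $(x,a)$ with constant $N^C$. A net of $N^C$ points thus controls their average up to an error $1/\kappa$. Taking a union bound over the net and over all nodes, and inserting $x=Ty_\nu$ by (a), proves the lemma.
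\end{proof}

We can now state the main result.

\begin{thm}[Number of Newton steps]\label{main}
Assume A1--A5. There are $\mu_0$, $J$ and $C$, depending only on the model, such that for every $N\ge2$ the following holds with probability at least $1-1/N$. For every $\varepsilon$ with
\[
C\,\frac{\log^2N}{N}\le\varepsilon\le\frac12,
\]
the method produces a strictly feasible primal-dual pair for \eqref{LP} with duality gap at most $\varepsilon$ within $C\log^2(1/\varepsilon)$ Newton steps.
\end{thm}

The shape of $f$ has the following informal explanation. A node can be near a kink of its value function, where some $y_j$ is small and $v_j$ is of order one. The equation $y_jv_j=\mu$ smooths such a kink over a width $\mu$, and a Newton step can only move the incoming state by about that much. A node can also be near a point where a variable starts to be used, so that $y_j$ and $v_j$ are both small. There the same equation displaces the state by $\sqrt\mu$, across many kinks of the next stage. With three or more stages both kinds of nodes typically occur. On the curve \eqref{path}, the smaller of $y_j$ and $v_j$ is of order $\mu\ell$ in both situations.

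\begin{proof}[Proof of Theorem \ref{main}]
Take $\mu_0$ from Lemma \ref{sampled}, and let $\omega_*^j$ be the solution of target $j$. Call $j$ \emph{regular} if $j<0$, or if the conclusion of Lemma \ref{sampled} holds at $\mu_j$. For $j<0$, \eqref{crude} gives $C^{-1}\mu_0I\preceq H_\nu\preceq C\mu_0^{-1}I$ at $\omega_*^j$.

Let $j$ be regular, $\|\omega-\omega_*^j\|_\infty\le1$ and $\ell\in[\ell_j,\ell_{j+1}]$. By \eqref{fprops} and Lemma \ref{apriori}, the entries of $D$ are within a constant factor of those at $\omega_*^j$. Hence so are the matrices $H_\nu$. Lemma \ref{key} therefore applies at all such points, with one constant $\Lambda$ that does not depend on $j$, $J$ or $N$. Put $r:=1/(4\Lambda)$.

\emph{Consecutive solutions are close.} Let $j$ be regular, and follow the solution of \eqref{path} from target $j$ to target $j+1$. If $j<0$, its derivative with respect to $\sigma$ satisfies
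\[
f'(\omega)\dot\omega-(d(z_\nu))_\nu\in\cL,\qquad -f'(-\omega)\dot\omega\in\cL^\perp ,
\]
with $d(z_\nu):=0$ at the root. Since $f'(\omega)\ge\mu_0/C$, Lemma \ref{key} gives $\|\dot\omega\|_\infty\le C\Lambda$. If $j\ge0$, the derivative with respect to $\ell$ satisfies
\[
f'(\omega)\dot\omega+\partial_\ell f(\omega)\in\cL,\qquad -f'(-\omega)\dot\omega+\partial_\ell f(-\omega)\in\cL^\perp .
\]
Here $\partial_\ell f(\omega)=-f(\omega)+\mu(1-\omega/\ell)e^{\omega/\ell}$, so $|\partial_\ell f|\le C\ell f'$ on the range of $\omega$ given by Lemma \ref{apriori}. Thus $\|\dot\omega\|_\infty\le C\Lambda\ell$.

These bounds hold as long as the solution stays within distance $1$ of $\omega_*^j$. In both cases they integrate to at most $C\Lambda/J$. Fix $J\ge1/r$ so large that $C\Lambda/J\le r$. By continuity the solution then stays in that ball, and $\|\omega_*^{j+1}-\omega_*^j\|_\infty\le r$.

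\emph{One Newton step suffices.} Let $j$ be regular and suppose that $\|\omega^j-\omega_*^j\|_\infty\le r$, as is the case for $j=-J$. Write $\omega=\omega^j$ and $\omega_*=\omega_*^{j+1}$, so that $\|\omega-\omega_*\|_\infty\le2r\le\frac12$. Subtracting \eqref{path} from \eqref{Newton} gives
\[
f'(\omega)(\omega^{j+1}-\omega_*)+\xi\in\cL,\qquad -f'(-\omega)(\omega^{j+1}-\omega_*)+\eta\in\cL^\perp ,
\]
where $\xi$ and $\eta$ are Taylor remainders. Since $0<f''\le f'$, they are bounded componentwise by $4r^2f'(\omega)$ and $4r^2f'(-\omega)$. Lemma \ref{key} yields
\[
\|\omega^{j+1}-\omega_*\|_\infty\le4\Lambda r^2=r .
\]
The step has length at most $3r<1$. So $0<\hat y\le2f(\omega)\le4f(\omega_*)$, and similarly for $\hat v$. By Lemma \ref{apriori}, the pair $(\hat y,\hat v)$ has gap at most $C_1\mu_{j+1}\ell_{j+1}$ for a constant $C_1$. For $j+1\ge0$ it is feasible for the original labels.

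\emph{Counting.} At most $J\log^2N+1$ indices $j\ge0$ have $\mu_j\ge1/N$. By Lemma \ref{sampled} there is $C_2$ such that, with probability at least $1-1/N$, all $j\ge0$ with $\mu_j\ge C_2\log N/N$ are regular.

Let $j^*$ be the first $j\ge0$ with $C_1\mu_j\ell_j\le\varepsilon$. For $0\le j<j^*$ we have $\mu_j\ell_j>\varepsilon/C_1$. This implies $\ell_j\le C\log(1/\varepsilon)$ and $\mu_j\ge\varepsilon/(C\log N)$. If the constant in the lower bound on $\varepsilon$ is large enough, all these $j$ are regular. The method therefore reaches target $j^*$, and it does so in $J+j^*\le C\log^2(1/\varepsilon)$ steps.
\end{proof}

\subsection{A lower bound for the logarithmic barrier}

Consider the following three-stage inventory problem. The first stage has one variable, fixed at $1$, with zero cost and state $0$. The second stage observes a stock $t=z_2$ and corrects it to a level $x$ by ordering $u$ or discarding $w$:
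\[
x+x'=4,\qquad x-u+w=t,\qquad x,x',u,w\ge0 .
\]
Its cost is $\frac34(u+w)$ and its state is $x$. The third stage pays $y^++y^-$ subject to $y^+-y^-=z_3-x$ and $y^\pm\ge0$. Both $z_2$ and $z_3$ have the triangular density $\theta(z)=\frac14\max\{0,2-|z-2|\}$. Its distribution function satisfies $F(z)=z^2/8$ on $[0,2]$.

Conditions A1--A4 are immediate. We have $Q_2'=2F-1$, and the optimal $x$ is the projection of $t$ onto $[1,3]$. Hence $\Xi_2=[1,3]$, where $Q_2''=2\theta>0$. Since $V_2=Q_2$ on $[1,3]$, also $Q_1''(0)>0$. So A5 holds and Theorem \ref{main} applies.

Each scenario has seven variables. For a feasible pair let $\mu$ now denote one seventh of the duality gap. For $\gamma\in(0,1)$, the two-sided wide neighborhood $\mathcal N(\gamma)$ of the probability-weighted central path consists of the strictly feasible pairs with
\[
\gamma\mu\le y_jv_j\le\mu/\gamma\qquad\text{for all }j .
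\]
As in \cite{ABGJ,ADLNV}, we count the segments of an arbitrary trajectory in this set. The bound thus holds for every choice of directions and step lengths.

\begin{thm}[Lower bound for the logarithmic barrier]\label{lower}
For each $\gamma\in(0,1)$ there are $c,\varepsilon_0>0$ such that the following holds for the problem above. If $\log^2N/N\le\varepsilon\le\varepsilon_0$, then with probability at least $1-1/N$ every continuous piecewise linear curve in $\mathcal N(\gamma)$ that leads from a gap of at least $1$ to a gap of at most $\varepsilon$ has at least $c\,\varepsilon^{-1/2}$ segments.
\end{thm}

\begin{proof}
Constants may depend on $\gamma$. The notation $o(\cdot)$ refers to $\varepsilon_0\to0$, which forces $N\to\infty$. With probability at least $1-1/N$, the following holds for every set of $N$ siblings.
\begin{itemize}
\item[(i)] The empirical distribution function of their labels is uniformly within $\sqrt{2\log N/N}=o(\sqrt\varepsilon)$ of $F$.
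\item[(ii)] Every subinterval of $[\frac12,\frac32]$ of length $\varepsilon$ contains one of their labels.
\end{itemize}
Here (i) is the Dvoretzky--Kiefer--Wolfowitz inequality. Statement (ii) follows by a union bound over a grid, since $\theta\ge\frac18$ on this interval and $N\varepsilon\ge\log^2N$. By (i) there is a second-stage node with label $t\in[1-\sqrt\varepsilon,1]$. We study this node at points of $\mathcal N(\gamma)$ with $\varepsilon/7\le\mu\le C_1\varepsilon$. The constant $C_1$ is chosen below, and $\varepsilon_0$ is chosen after it.

The duality gap on the subtree of the node is $O(\mu)$. By (i) its decision is therefore $o(1)$-optimal for the true second-stage problem, so $x=1+o(1)$. In particular, the dual slacks $v_x$ and $v_{x'}$ are $O(\mu)$.

A child $i$ has dual slacks $1\mp\pi_i$ for $y^\pm_i$, and the larger of $y_i^\pm$ is at least $|z_i-x|$. Hence
\[
|\pi_i-\operatorname{sign}(z_i-x)|\le\min\Big\{2,\frac{\mu}{\gamma|z_i-x|}\Big\}.
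\]
As a function of $z_i$, the right-hand side has total variation at most $4$ and expectation $O(\mu\log(1/\mu))$. By (i), $\bar\pi=1-2F(x)+o(\sqrt\varepsilon)$. Equation \eqref{dual} now gives
\[
v_u=\tfrac34-\bar\pi+v_{x'}-v_x=\tfrac14(x+1)(x-1)+o(\sqrt\varepsilon).
\]
Since $v_u>0$, we have $x-1\ge-o(\sqrt\varepsilon)$. Also $v_w=\frac32-v_u\ge1$, so $w=O(\mu)$, and $u=x-t+w$ satisfies
\[
x-1\le u\le x-1+2\sqrt\varepsilon .
\]
At $\mu=\varepsilon/7$, the inequality $uv_u\le\mu/\gamma$ yields $x\le1+C_2\sqrt\varepsilon$, with $C_2$ independent of $C_1$. At $\mu=C_1\varepsilon$, the inequality $uv_u\ge\gamma\mu$ yields $x\ge1+(C_2+1)\sqrt\varepsilon$ if $C_1$ is large enough.

Consider the part of the curve from the last point with $\mu=C_1\varepsilon$ to the next point with $\mu=\varepsilon/7$. On it, $x$ sweeps an interval of length $\sqrt\varepsilon$ inside $[\frac12,\frac32]$. Suppose that on one segment of this part $x$ takes both values $z_i-h$ and $z_i+h$ for some child $i$. Then $y_i^+\ge h$ at one of these points and $y_i^-\ge h$ at the other, so $y_i^\pm\ge h/2$ at their midpoint. One of the slacks $1\mp\pi_i$ is at least $1$, and therefore $h\le2C_1\varepsilon/\gamma$. By (ii), each segment covers a length of at most $C\varepsilon$ of the interval. So there are at least $\varepsilon^{-1/2}/C$ segments.
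\end{proof}

At $\varepsilon=C\log^2N/N$, the two theorems give $O(\log^2N)$ steps for the path \eqref{path} and $\Omega(\sqrt N/\log N)$ steps for the probability-weighted logarithmic path, on the same problem.

\section{Conclusion}\label{SecConclusion}

Theorem \ref{main} turns sufficient conditions for strong convexity into bounds on the number of Newton steps. We give one such condition for any number of stages, and then return to the two-stage models of \cite{Schultz,CSS}.

\begin{prop}[Verifiable conditions]\label{verify}\leavevmode
\begin{itemize}
\item[(a)] Assume A1--A3. There is a radius $R$, depending only on the data $q_k,A_k,b_k,W_k,T_k$, such that A4 implies A5 whenever all $\theta_k$ are positive on $B_R(0)$.
\item[(b)] Let $K=2$, let $Y_1$ be bounded, and let the first stage satisfy A1. Suppose that $\varphi(t):=\min\{q^\top y\mid Wy=t,\ y\ge0\}$ has complete recourse and that $W^\top\xi<q$ for some $\xi$. Let $z$ have a Lipschitz density of compact support that is bounded away from zero on $V+B_\rho(0)$, where $V$ is open and convex and $\rho>0$. If all optimal states lie in $V$, then Theorem \ref{main} applies to the model with recourse cost $\mathbb{E}\,\varphi(z-x)$.
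\item[(c)] Keep the assumptions of (b) on the data, and suppose that $0$ is not a vertex of $\{\xi\mid W^\top\xi\le q\}$. There is $c>0$ such that for $\eta<c$, Theorem \ref{main} applies to the expected excess model with recourse cost $\mathbb{E}\max\{\eta,\varphi(z-x)\}$, provided that its optimal states lie in $V$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $k\ge2$. The oscillation of $Q_k$ on $X_k$ is bounded independently of the densities. By A2, the vector $\zeta_k^0=(\lambda^0,\pi^0)$ remains dual feasible when $\pi^0$ is changed by at most some $\varrho>0$. Hence
\[
V_k(t)-V_k(0)\ge(\pi^0)^\top t+\varrho|t|-C,
\]
with $C$ independent of the densities. For $R':=C/\varrho+1$ and every unit vector $a$ we get $V_k(R'a)+V_k(-R'a)>2V_k(0)$. So the nonnegative measure $\partial_a^2V_k$ does not vanish on $B_{R'+1}(0)$. Choose $R$ such that $B_R(0)$ contains $X_{k-1}+B_{R'+1}(0)$ for all $k$. Then for $x\in X_{k-1}$,
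\[
a^\top\nabla^2Q_{k-1}(x)a=\int\theta_k(t+x)\,\partial_a^2V_k(\mathrm{d}t)>0 .
\]

(b) Conditions A1--A4 hold, where A2 for the first stage follows from the boundedness of $Y_1$. Under the stated assumptions $x\mapsto\mathbb{E}\,\varphi(z-x)$ is strongly convex on $V$ by \cite[Theorem 2.2]{Schultz}. This gives A5.

(c) We have
\[
\max\{\eta,\varphi(t)\}=\eta+\min\{e\mid q^\top y-e+e'=\eta,\ Wy=t,\ y,e,e'\ge0\}.
\]
This second stage satisfies A1, and it satisfies A2 with $\zeta^0=(-\frac12,\frac12\xi)$. By \cite[Theorem 3.5]{CSS}, there is $c>0$ such that the expected excess is strongly convex on $V$ for all $\eta<c$. This gives A5.
\end{proof}

\subsection{Future research}

The constants in Theorem \ref{main}, including the parameters $\mu_0$ and $J$, are not explicit, and the proof loses a factor in every stage. It would be useful to know when the dependence on $K$ is polynomial, and how an adaptive version of the method performs numerically. Below accuracy $1/N$ the individual kinks of the sample become visible, and our argument says nothing about this range.

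Theorem \ref{lower} concerns the probability-weighted path only. The unweighted central path of \eqref{LP} remains to be studied. Finally, the upper semideviation of \cite{CSS} couples siblings through their mean cost and is not of the form \eqref{LP}. Treating it, or nested risk measures, requires a version of Lemma \ref{key} with linking constraints.

\begin{thebibliography}{99}\small

\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2 (2018), 140--178.

\bibitem{ADLNV} X. Allamigeon, D. Dadush, G. Loho, B. Natura, L. A. V\'egh: Interior point methods are not worse than simplex. arXiv:2206.08810 (2022).

\bibitem{CM} M. Chen, S. Mehrotra: Self-concordant tree and decomposition based interior point methods for stochastic convex optimization problem. Technical Report 2007-04, Northwestern University (2007).

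\bibitem{CSS} M. Claus, R. Schultz, K. Sp\"urkel: Strong convexity in stochastic programs with deviation risk measures. arXiv:1802.06585 (2018).

\bibitem{CS} M. Claus, K. Sp\"urkel: Strong convexity for risk-averse two-stage models with fixed complete linear recourse. arXiv:1812.08109 (2018).

\bibitem{CEPVW} J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, R. Weismantel: Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. Proc. ESA (2021).

\bibitem{DLY} S. Dong, Y. T. Lee, G. Ye: A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. Proc. STOC (2021).

\bibitem{GG} J. Gondzio, A. Grothey: Direct solution of linear systems of size $10^9$ arising in optimization with interior point methods. Lecture Notes in Comput. Sci. 3911 (2006), 513--525.

\bibitem{MO} S. Mehrotra, M. G. \"Ozevin: Convergence analysis of a weighted barrier decomposition algorithm for two stage stochastic programming. Technical Report 2007-07, Northwestern University.

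\bibitem{PRT} J. Peng, C. Roos, T. Terlaky: Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program. 93 (2002), 129--171.

\bibitem{Permenter} F. Permenter: Log-domain interior-point methods for convex quadratic programming. Optim. Lett. 17 (2023), 1613--1631.

\bibitem{Schultz} R. Schultz: Strong convexity in stochastic programs with complete recourse. J. Comput. Appl. Math. 56 (1994), 3--22.

\bibitem{Stewart} G. W. Stewart: On scaled projections and pseudoinverses. Linear Algebra Appl. 112 (1989), 189--193.

\bibitem{Todd} M. J. Todd: A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Oper. Res. 38 (1990), 1006--1018.

\bibitem{UU} M. Ulbrich, S. Ulbrich: Primal-dual interior-point methods for PDE-constrained optimization. Math. Program. 117 (2009), 435--485.

\bibitem{VY} S. A. Vavasis, Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. 74 (1996), 79--120.

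\bibitem{Zhao} G. Zhao: A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs. Math. Program. 90 (2001), 507--536.

\end{thebibliography}

\end{document}
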